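# Bounds and High-Dimensional Asymptotics for the Range of Intrinsic Embeddings of Fractional Brownian Surfaces

Claude

*Autonomous unpublished manuscript*

A fractional Brownian surface of index $\alpha\in(0,2)$ can be simulated exactly by the fast Fourier transform once one has an isotropic covariance function that equals $c_0-r^\alpha+c_2r^2$ on $[0,1]$, with $c_2\ge0$, and vanishes beyond a range $R$. Stein (2002) proved that $R=2$ is possible for every $\alpha$ in two and three dimensions. This work gives explicit functions with $R<5/4$ in two dimensions, $R=8/5$ in three dimensions and $R<4d+9$ in any dimension $d$. It also proves that every function of this form has $R\ge j_{d/2+1}/j_{1-\alpha/2}-1$, where $j_\mu$ is the first positive zero of the Bessel function $J_\mu$. As $d\to\infty$, the difference between the least possible range and this bound tends to 0, uniformly in $\alpha$.

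**Key Words:** Bessel function; Circulant embedding; Compactly supported covariance function; Gaussian random field.

## 1. INTRODUCTION

A Gaussian random field $Z$ on $\mathbb R^d$ with constant mean is a fractional Brownian surface of index $\alpha\in(0,2)$ if its variogram $\frac12\operatorname{var}\{Z(\mathbf x)-Z(\mathbf y)\}$ is a multiple of $|\mathbf x-\mathbf y|^\alpha$. Such a field is not stationary, so the circulant embedding method of Wood and Chan (1994) and Dietrich and Newsam (1997) does not apply to it directly. Stein (2002) overcame this difficulty with a construction now called intrinsic embedding. This work studies how small such an embedding can be.

The construction starts from an isotropic covariance function that equals $c_0-r^\alpha+c_2r^2$ for $r\le1$ and 0 for $r\ge R$. Repeating it with period $2R$ in each coordinate gives a periodic covariance function, which can be simulated on any regular grid fitting the period by the fast Fourier transform. One then adds $\sum x_iX_i$, where the $X_i$ are independent $N(0,2c_2)$ variables. The sum has variogram $|\mathbf x-\mathbf y|^\alpha$ on every set of diameter 1. For a given spacing, the size of the transform is proportional to $R^d$.

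Stein (2002) proved that $R=2$ is possible for $d=3$ and $1<\alpha<2$, and hence also for $d=2$. He obtained $R=1$ for $\alpha\le1$ when $d=3$ and for $\alpha\le1.5$ when $d=2$. He also found numerically that ranges well below 2 suffice on a $1024\times1024$ grid, but these computations give no guarantee for other grids. Gneiting, Ševčíková, Percival, Schlather, and Jiang (2006) developed intrinsic and cut-off embeddings for other planar models. Moreva and Schlather (2018) extended the cut-off method, and Bachmayr, Graham, Nguyen, and Scheichl (2020) bounded the period needed by smoothly truncated Matérn covariances. For fractional Brownian surfaces, Stein's ranges are the ones given in the survey of Kroese and Botev (2013), and they appear to remain the best that have been proved for $d=2$ and 3.

Two ideas used here come from other settings. Scale mixtures of a truncated kernel, whose validity reduces to the positivity of a Bessel integral, were used by Buhmann (2001) and Cho, Chung, and Yun (2018), among others. The test function in our lower bound is the extremal function of Logan's problem, and the argument that identifies it through a quadrature formula is standard for that problem; see Gorbachev, Ivanov, and Tikhonov (2019).

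Section 2 gives the new embeddings, the lower bound and the theorem that this bound is asymptotically exact. Section 3 compares the ranges with those of Stein (2002). The proofs are in the Appendix.

## 2. THEORETICAL RESULTS

Write $\mathcal D_d$ for the set of continuous functions $K$ on $[0,\infty)$ such that $K(|\mathbf x-\mathbf y|)$ is a covariance function on $\mathbb R^d$. For $R\ge1$, call $K\in\mathcal D_d$ an *embedding of range $R$* if

$$K(r)=\begin{cases}c_0-r^\alpha+c_2r^2,&0\le r\le1;\\0,&r\ge R,\end{cases}\tag{2.1}$$

with $c_2\ge0$. Nothing further is required on $(1,R)$. Let $R_d(\alpha)$ be the infimum of the possible ranges.

Stein's embedding of range 1 is

$$F_\alpha(r)=\begin{cases}1-\frac12\alpha-r^\alpha+\frac12\alpha r^2,&0\le r\le1;\\0,&r>1.\end{cases}$$

By (A.2) below and known results on Bessel integrals (Cho et al. 2018, theorem 2.1 and remark 2.1), $F_\alpha\in\mathcal D_d$ if and only if $\alpha\le(5-d)/2$. For larger $\alpha$ its Fourier transform oscillates in sign, and we damp the oscillation by averaging over the scale. For a random variable $T$ with values in $[1,R]$, consider the function

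$$K_{\alpha,T}(r)=\frac{E\{T^2F_\alpha(r/T)\}}{E(T^{2-\alpha})}.\tag{2.2}$$

It has the form (2.1) with $c_2=\alpha/\{2E(T^{2-\alpha})\}>0$. Only its membership in $\mathcal D_d$ is in question.

**Theorem 1.** *If $T$ is uniform on $[1,8/5]$, then $K_{\alpha,T}\in\mathcal D_3$ for $0<\alpha<2$.*

This function is elementary. With $R=8/5$ and $s=\max(1,r)$, its value for $r\le R$ is

$$\frac{3-\alpha}{R^{3-\alpha}-1}\left\{\frac{2-\alpha}6(R^3-s^3)-\frac{R^{3-\alpha}-s^{3-\alpha}}{3-\alpha}\,r^\alpha+\frac\alpha2(R-s)r^2\right\}.$$

In the plane only $1.5<\alpha<2$ needs attention. Put

$$q=2\alpha-3,\qquad\theta=\frac{\Gamma(5/4)}{\pi^{1/2}\Gamma(7/4)}=0.5564\ldots,\qquad\kappa=\tfrac19\,q^{1/2}\,\theta^{2(1-q)/q}.\tag{2.3}$$

**Theorem 2.** *Let $1.5<\alpha<2$ and $T=|1+\kappa e^{i\Theta}|/(1-\kappa)$, with $\Theta$ uniform on $[0,2\pi]$. Then $K_{\alpha,T}\in\mathcal D_2$. Its range $(1+\kappa)/(1-\kappa)$ is less than $5/4$.*

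This range tends to 1 exponentially fast in $1/q$ as $\alpha\downarrow1.5$. Evaluating the function requires only one-dimensional integrals. The next theorem covers all dimensions, with no attempt at a good constant.

**Theorem 3.** *Let $d\ge1$ and $R=\coth\{1/(4d+8)\}$, so that $R<4d+9$. If $T$ has density proportional to $t^{-d-1}\{(t^2-1)(R^2-t^2)\}^{(d+1)/2}$ on $[1,R]$, then $K_{\alpha,T}\in\mathcal D_d$ for $0<\alpha<2$.*

The last two theorems concern all embeddings, whether or not they have the form (2.2). Let $j_{\mu,k}$ be the $k$th positive zero of $J_\mu$, write $j_\mu=j_{\mu,1}$ and define

$$\Lambda_d(\alpha)=\frac{j_{d/2+1}}{j_{1-\alpha/2}}-1.$$

**Theorem 4.** *For $d\ge1$ and $0<\alpha<2$, $R_d(\alpha)\ge\Lambda_d(\alpha)$.*

**Theorem 5.** *As $d\to\infty$, $\sup_{0<\alpha<2}\{R_d(\alpha)-\Lambda_d(\alpha)\}\to0$.*

Since $j_\mu\sim\mu$, the least range grows like $d/(2j_{1-\alpha/2})$, and Theorem 5 determines it up to a vanishing additive error. For Lévy's Brownian field, for example, $R_d(1)=j_{d/2+1}/\pi-1+o(1)$. The proof of Theorem 5 is by duality. It gives neither a formula for the embedding nor a rate of convergence.

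## 3. NUMERICAL COMPARISONS

Table 1 compares Theorems 2 and 4 with the smallest ranges that Stein (2002, table 1) found for his family of functions on a $1024\times1024$ grid. The ranges from Theorem 2 are no larger at any tabulated $\alpha$, and they are valid on every grid.

Table 1. Ranges of embeddings for $d=2$.

| $\alpha$ | 1.60 | 1.65 | 1.70 | 1.75 | 1.80 | 1.85 | 1.90 | 1.95 | 1.99 |
|---|---|---|---|---|---|---|---|---|---|
| Stein, proved | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 | 2 |
| Stein, one grid | 1.001 | 1.009 | 1.026 | 1.052 | 1.087 | 1.128 | 1.172 | 1.219 | 1.273 |
| Theorem 2 | 1.001 | 1.008 | 1.025 | 1.050 | 1.082 | 1.119 | 1.160 | 1.204 | 1.241 |
| $\max\{1,\Lambda_2(\alpha)\}$ | 1 | 1 | 1 | 1 | 1.008 | 1.038 | 1.070 | 1.102 | 1.129 |

Compared with $R=2$, the volume of the period cell is divided by more than 2.56 in two dimensions and by about 1.95 in three. Theorem 4 limits what else can be gained within the form (2.1). Letting $\alpha\uparrow2$ in it gives

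$$1.135<\sup_\alpha R_2(\alpha)\le1.25,\qquad1.396<\sup_\alpha R_3(\alpha)\le1.6.$$

The exact value of $R_d(\alpha)$ for fixed $d$ and $\alpha>(5-d)/2$ remains open.

## APPENDIX

Throughout, $\nu=d/2+1$, $\beta=1-\alpha/2$ and $\Omega_d(x)=\Gamma(d/2)(2/x)^{d/2-1}J_{d/2-1}(x)$, which is the characteristic function of the uniform distribution on the unit sphere. Standard properties of Bessel functions are taken from Watson (1944). These include the following bounds for the Hankel function $H_\nu=J_\nu+iY_\nu$ (sec. 13.74):

$$\frac2{\pi x}\le|H_\nu(x)|^2\le\frac2{\pi(x^2-\nu^2)^{1/2}},\qquad x>\nu\ge\tfrac12.\tag{A.1}$$

Since $F_\alpha(1)=F_\alpha'(1)=0$ and $(r^{-1}d/dr)^2F_\alpha=\alpha(2-\alpha)r^{\alpha-4}$ on $(0,1)$, two integrations by parts show that the Fourier transform of $F_\alpha(|\mathbf x|)$ at a frequency of length $u$ is

$$(2\pi)^{d/2}\alpha(2-\alpha)u^{-d-\alpha}G_\alpha(u),\qquad G_\alpha(x)=\int_0^xt^{\alpha+d/2-2}J_\nu(t)\,dt.\tag{A.2}$$

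Thus $K_{\alpha,T}\in\mathcal D_d$ if $I_\alpha(u)=E\{T^{2-\alpha}G_\alpha(Tu)\}$ is nonnegative for all $u>0$. The functions $G_\alpha$ and $I_\alpha$ also make sense for $\alpha=2$, and $I_\alpha'(u)=u^{\alpha-2}I_2'(u)$. Hence

$$I_\alpha(u)=u^{\alpha-2}I_2(u)+(2-\alpha)\int_0^uv^{\alpha-3}I_2(v)\,dv.$$

For Theorems 1 and 3 it is therefore enough to prove $I_2\ge0$.

### Proof of Theorem 1

Let $M(x)=3x\operatorname{Si}(x)+x\sin x+8\cos x$, where Si is the sine integral. Then $M'(0)=0$ and $M''(x)=(\pi/2)^{1/2}x^{3/2}J_{5/2}(x)$. So $I_2(u)$ has the sign of

$$N(u)=M(1.6u)-M(u).$$

The first three zeros of $J_{5/2}$ are $j=5.7634\ldots$, $9.0950\ldots$ and $12.3229\ldots$. Hence $M$ is increasing on $[0,j]$, concave on $[j,9]$ and convex on $[9.1,12.32]$.

We have $\operatorname{Si}(x)=\pi/2-x^{-1}\cos x-x^{-2}\sin x+2\int_x^\infty t^{-3}\sin t\,dt$. Moving the path to the vertical ray from $x$ gives $|\int_x^\infty t^{-3}e^{it}dt|\le x^{-3}$. Consequently

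$$\begin{aligned}\left|M(x)-\tfrac32\pi x-(x-3/x)\sin x-5\cos x\right|&\le6x^{-2},\\ \left|M'(x)-\tfrac32\pi-(x-3/x)\cos x+(4+3/x^2)\sin x\right|&\le6x^{-3}.\end{aligned}\tag{A.3}$$

Since $(x-3/x)^2+25\le(x+9.5/x)^2$, it follows that

$$\left|M(x)-\tfrac32\pi x\right|\le x+11/x,\qquad x\ge4.\tag{A.4}$$

There are four cases.

For $u\le j$, note that $M(j)<30$ by (A.3) and $M>32$ on $[9,\infty)$ by (A.4). By concavity, $M\ge M(j)$ on $[j,\infty)$. As $M$ increases on $[0,j]$, we get $N(u)\ge0$.

On $[j,7.7]$ the function $N$ is convex. From (A.3),

$$M(6.69)<38.73,\qquad M(10.704)>38.96,$$
$$8.81<M'(6.69)<8.86,\qquad5.56<M'(10.704)<5.58.$$

So $N(6.69)>0.23$ and $|N'(6.69)|<0.12$. The tangent line at 6.69 is then positive on the whole interval, and so is $N$.

For $7.7\le u\le9$, (A.4) gives $M(u)<53$. At $x=1.6u\in[12.32,14.4]$ both $\sin x$ and $\cos x$ exceed $-0.27$, so (A.3) gives $M(x)>(\frac32\pi-0.27)x-1.39>53$.

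For $u\ge9$, (A.4) gives $N(u)\ge0.227u-18/u>0$. ∎

### Proof of Theorem 2

Put $\epsilon=2-\alpha=(1-q)/2$, $\lambda=\theta^{-2(1-q)/q}$ and $S=|1+\kappa e^{i\Theta}|$, so that $\kappa=q^{1/2}/(9\lambda)<1/9$. We must show that $I(x)=E\{S^\epsilon G_\alpha(Sx)\}\ge0$. This is clear for $x\le4.5$, because then $Sx<5<j_2$. Assume $x\ge4.5$ and write $y=\kappa x$.

*Reduction to an inequality without oscillation in $x$.* We have

$$G_\alpha(x)=C_\epsilon-x^{-\epsilon}\{\alpha J_0(x)-xJ_0'(x)\}+\epsilon\alpha\int_x^\infty t^{-1-\epsilon}J_0(t)\,dt,\tag{A.5}$$

where

$$C_\epsilon=\alpha\int_0^\infty t^{-\epsilon}J_1(t)\,dt=\frac{2^{1-\epsilon}\Gamma(2-\epsilon/2)}{\Gamma(1+\epsilon/2)}.$$

To check (A.5), differentiate both sides and compare their limits at 0. We estimate the contributions of the three terms to $I(x)$.

The trigamma function is decreasing, so $\log C_\epsilon$ is concave on $[0,\frac12]$. The values of $\frac\pi2C_\epsilon^2$ at the two endpoints are $2\pi$ and $\theta^{-2}$, and hence $\frac\pi2C_\epsilon^2\ge(2\pi\lambda)^q$. Also $E(S^\epsilon)\ge1$, because $E\log S=0$.

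For the second term we use Sonine's method. The function $w(x)=x^{1/2}J_0(x)$ satisfies $w''+Qw=0$ with $Q=1+1/(4x^2)$. As $Q$ decreases, $w^2+w'^2/Q$ increases to its limit, so

$$w^2+w'^2/Q\le2/\pi.\tag{A.6}$$

By the addition formula, $p(x)=EJ_0(Sx)=J_0(x)J_0(y)$. Hence

$$\alpha p-xp'=x^{-1/2}w(x)\{(\alpha+\tfrac12)J_0(y)+yJ_1(y)\}-x^{1/2}w'(x)J_0(y).$$

By (A.6) and the Cauchy–Schwarz inequality, $(\alpha p-xp')^2\le2xB/\pi$, where

$$B=J_0(y)^2+x^{-2}\left[\{(\alpha+\tfrac12)J_0(y)+yJ_1(y)\}^2+\tfrac14J_0(y)^2\right].$$

For the third term, Hankel's integral representation gives $|H_0(z)|\le\{2/(\pi|z|)\}^{1/2}e^{-\operatorname{Im}z}$ in the first quadrant. Moving the path to the vertical ray bounds the absolute value of the integral in (A.5) by $(2/\pi)^{1/2}x^{-3/2-\epsilon}$. Moreover, $E(S^{-3/2})\le\{E(S^{-2})\}^{3/4}=(1-\kappa^2)^{-3/4}\le81/80$.

Set $\rho=\frac{81}{80}\epsilon\alpha x^{-2}$. The three estimates give

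$$(\pi/2)^{1/2}I(x)\ge(2\pi\lambda)^{q/2}-x^{q/2}(B^{1/2}+\rho).$$

It remains to prove

$$x^q(B^{1/2}+\rho)^2\le(2\pi\lambda)^q.\tag{A.7}$$

*The case $y\ge2$.* With $w$ and $w'$ evaluated at $y$, (A.6) gives

$$yB=w^2+\kappa^2\left[\left\{\frac{(\alpha+1)w}y-w'\right\}^2+\frac{w^2}{4y^2}\right]\le\frac2\pi\left\{1+\frac{1+9.5y^{-2}}{81}\right\}<0.664.$$

Since $y^{1/2}\rho<0.0034$, we have $y(B^{1/2}+\rho)^2<0.68$. The ratio of the left side of (A.7) to the right side is thus at most $0.68\{9/(2\pi)\}^qq^{-q/2}y^{q-1}$. This is less than 1, because $q^{-q/2}\le e^{(1-q)/2}\le y^{1-q}$.

*The case $y\le2$.* The product formula for $J_0$ gives $0\le J_0(y)\le e^{-y^2/4}$. Also $0\le2J_0(y)+yJ_1(y)\le2$, since this expression has derivative $-yJ_2(y)$. Hence

$$B\le e^{-y^2/2}+\{(\tfrac52-\epsilon)^2+\tfrac14\}x^{-2}.$$

In particular $B^{1/2}<1.15$. As $\rho<0.04$, we get $\rho(2B^{1/2}+\rho)\le2.5\epsilon(2-\epsilon)x^{-2}$, and so

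$$(B^{1/2}+\rho)^2\le e^{-y^2/2}+6.5x^{-2}.\tag{A.8}$$

From $\log q\ge-(1-q)/q$ and $4\log(1/\theta)>2$ we also have

$$q\lambda^2\ge e^{1-q}.\tag{A.9}$$

Suppose first that $x\le4.5\lambda$. By (A.8), the left side of (A.7) is at most $x^q+6.5x^{q-2}$. This bound is convex in $\log x$, so it is enough to check it at $x=4.5$ and $x=4.5\lambda$. Its ratios to $(2\pi\lambda)^q$ at these points are at most

$$1.321\,(1.39)^{-q}\theta^{2(1-q)}\qquad\text{and}\qquad(1.39)^{-q}(1+0.321\lambda^{-2}).$$

The first is less than 1 because $\theta^{-2}>1.39$. The second is less than 1 because $\lambda^{-2}\le q$ and $e^{0.321}<1.39$.

Now suppose that $z=x/(9\lambda)\ge\frac12$. Then

$$9ze^{-z^2/2}+\frac{6.5}{9z}\le2\pi.\tag{A.10}$$

Indeed, for $z\ge0.9$ the left side is at most $9e^{-1/2}+6.5/8.1<6.27$. On $[0.5,0.9]$ it is increasing, since there $9z^2(1-z^2)e^{-z^2/2}>9(0.15)(0.66)>6.5/9$.

As $y^2=qz^2$, it follows from (A.8), (A.10) and the concavity of $t^q$ that

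$$\begin{aligned}\lambda^{-q}x^q(B^{1/2}+\rho)^2&\le(9ze^{-z^2/2})^q+6.5\lambda^{-2}(9z)^{q-2}\\&\le(2\pi)^q-\frac{6.5}{9z}\left\{q(2\pi)^{q-1}-\lambda^{-2}(9z)^{q-1}\right\}.\end{aligned}$$

The term in braces is nonnegative by (A.9), because $2\pi/(9z)<e$. This proves (A.7). ∎

### Proof of Theorem 3

Here let $\ell=1/(4\nu)$ and $\kappa=e^{-\ell}$, so that $R=(1+\kappa)/(1-\kappa)$. Let $\mathbf U$ and $\mathbf V$ be independent and uniform on the unit sphere of $\mathbb R^{d+4}$. The density of $T$, multiplied by $t^{2\nu}$, is proportional to the density of $|\mathbf U+\kappa\mathbf V|/(1-\kappa)$. Since $E\Omega_{d+4}(t|\mathbf U+\kappa\mathbf V|)=\Omega_{d+4}(t)\Omega_{d+4}(\kappa t)$, the function $I_2(u)$ is a positive multiple of

$$\int_0^xJ_\nu(t)J_\nu(\kappa t)\,\frac{dt}t,\qquad x=\frac u{1-\kappa}.$$

Let $\|\cdot\|$ be the norm of $L^2((0,x),dt/t)$ and put $\Delta=\|J_\nu(t)-J_\nu(\kappa t)\|$. The integral is at least $\|J_\nu\|(\|J_\nu\|-\Delta)$, so it suffices to show $\Delta\le\|J_\nu\|$.

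Integrating $(J_\nu^2+J_{\nu+1}^2)'=2\{\nu J_\nu^2-(\nu+1)J_{\nu+1}^2\}/t$ gives $\|J_{\nu+1}\|\le\|J_\nu\|$. By Minkowski's inequality and $tJ_\nu'=\nu J_\nu-tJ_{\nu+1}$,

$$\Delta\le\ell\|tJ_\nu'\|\le\ell(\nu+x)\|J_\nu\|.$$

This settles the case $x\le3\nu$.

For $x>3\nu$, use the Weber–Schafheitlin formula $\int_0^\infty J_\nu(t)J_\nu(st)\,dt/t=s^\nu/(2\nu)$, valid for $0<s\le1$. Together with (A.1), it gives

$$\Delta^2\le\frac{1-\kappa^\nu}\nu\le\frac1{4\nu}<\frac1{2\nu}-\frac2{\pi\nu}\arcsin\frac13\le\|J_\nu\|^2.\qquad∎$$

### Proof of Theorem 4

Say that a function has *type $\tau$* if it is entire and of exponential type at most $\tau$. We use the quadrature formula of Frappier and Olivier (1993) and Grozev and Rahman (1995). If $\mu>-1$, $\phi$ is even and of type $\tau$, and $\int_0^\infty|\phi|u^{2\mu+1}du<\infty$, then

$$\int_0^\infty\phi(u)u^{2\mu+1}du=\left(\frac2\tau\right)^{2\mu+2}\sum_{k\ge1}\frac{2j_{\mu,k}^{2\mu}}{J_{\mu+1}(j_{\mu,k})^2}\,\phi\!\left(\frac{2j_{\mu,k}}\tau\right),\tag{A.11}$$

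and the series converges absolutely. Fix an even Schwartz function $\chi\ge0$ of type 1 with $\chi(0)=1$.

Let $K\in\mathcal D_d$ satisfy (2.1), with $c_2$ of either sign. Then

$$K(r)=\int_0^\infty\Omega_d(ru)f(u)u^{d-1}du,\qquad r^\alpha=A\int_0^\infty\{1-\Omega_d(ru)\}u^{-1-\alpha}du,\tag{A.12}$$

where $A>0$ and $f$ is even, of type $R$, and bounded and nonnegative on $\mathbb R$.

Let $\phi$ be an even Schwartz function of type 1. By the Paley–Wiener theorem, $u^2\phi(u)$ is the Fourier transform of a smooth radial function $\psi$ supported in the closed unit ball of $\mathbb R^d$. It satisfies $\int\psi=0$ and $\int|\mathbf x|^2\psi=-2d\phi(0)$. Integrating (2.1) against $\psi$ gives

$$\int_0^\infty\phi fu^{2\nu-1}du=A\int_0^\infty\phi u^{2\beta-1}du-2dc_2\phi(0).\tag{A.13}$$

Put $v=2j_\nu/(R+1)$ and take $\phi=u^2(u^2-v^2)P$, where $P\ge0$ is an even Schwartz function of type 1. The function $(u^2-v^2)Pf$ is nonnegative at all nodes of (A.11) for $\mu=\nu$ and $\tau=R+1$. So the left side of (A.13) is nonnegative, and

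$$\int_0^\infty(u^2-v^2)P(u)u^{2\beta+1}du\ge0.\tag{A.14}$$

Now define

$$u_k=2j_{\beta,k},\qquad h(u)=\frac{u^{-\beta}J_\beta(u/2)}{u^2-u_1^2}.\tag{A.15}$$

The function $h$ is even, has type $\frac12$ and is $O(|u|^{-\beta-5/2})$ on $\mathbb R$. Take $P(u)=h\{(1-\epsilon)u\}^2\chi(\epsilon u)$ and let $\epsilon\downarrow0$. By dominated convergence, (A.14) holds for $P=h^2$. But (A.11) gives $\int_0^\infty(u^2-u_1^2)h^2u^{2\beta+1}du=0$. Hence $v\le u_1$, that is, $R+1\ge j_\nu/j_\beta$. ∎

If $c_2\le0$, we can take $\phi=(u^2-v^2)P$ with $v=2j_{\nu-1}/(R+1)$ instead, because then $-2dc_2\phi(0)\le0$. The same argument with both orders lowered by 1 shows that

$$c_2\le0\quad\text{implies}\quad R+1\ge j_{\nu-1}/j_{\beta-1}.\tag{A.16}$$

### Proof of Theorem 5

Fix $\eta\in(0,\frac12)$. In the notation of (A.15), put

$$a=j_\nu/u_1,\qquad R=\Lambda_d(\alpha)+2\eta=2a-1+2\eta.$$

We show that for all large $d$ and all $\alpha$, some $K\in\mathcal D_d$ satisfies (2.1) with a real $c_2$.

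The sign of $c_2$ is then automatic. Since $j_\mu$ increases with $\mu$, we have $j_{\beta-1}/j_\beta\le\max(j_{-1/2}/j_0,\;j_0/j_{1/2})<0.8$. As $j_{\nu-1}/j_\nu\to1$, (A.16) excludes $c_2\le0$ for large $d$, uniformly in $\alpha$. So the claim and Theorem 4 together prove the theorem.

Suppose the claim fails along a sequence of pairs $(d,\alpha)$ with $d\to\infty$. All limits below are taken along this sequence or a subsequence, and $C$ denotes constants that do not depend on its index. We may assume $\beta\to\beta_*\in[0,1]$. Let $u_{k*}$ and $h_*$ be given by (A.15) with $\beta=\beta_*$. Then $a\to\infty$ and $\nu/a\to u_{1*}$.

The plan is to express the failure through a separating function $\phi$, to identify the limit of $\phi$, and then to construct a spectral density that contradicts the separation.

*Step 1: Separation.* Let $\mathcal K\subset C[0,1]$ be the convex cone of restrictions of those $K\in\mathcal D_d$ that vanish on $[R,\infty)$. It is closed, by the Arzelà–Ascoli theorem and the inequality $|K(r)-K(s)|^2\le2K(0)\{K(0)-K(|r-s|)\}$.

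Let $\mathcal V$ be the span of 1 and $r^2$. For a member of $\mathcal K\cap\mathcal V$, (A.13) holds without the term containing $A$, and the choice $\phi=u^2\chi$ gives $f=0$. So $\mathcal K\cap\mathcal V=\{0\}$. It follows that $\mathcal K+\mathcal V$ is closed. Indeed, if a convergent sequence had unbounded components in $\mathcal V$, dividing by their norms would produce a nonzero element of $\mathcal K\cap\mathcal V$.

By assumption, $-r^\alpha\notin\mathcal K+\mathcal V$. The Hahn–Banach theorem gives a signed measure $\sigma$ on $[0,1]$ that annihilates $\mathcal V$, is nonnegative on $\mathcal K$ and has $\int r^\alpha d\sigma>0$. Set

$$\phi(u)=u^{-4}\int\Omega_d(ru)\,d\sigma(r).$$

This function is real, even and of type 1, and it is $O(u^{-4})$ on $\mathbb R$. Since $2\beta+1<3$, we can normalize it by

$$\int_0^\infty|\phi|(1+u)^{2\beta+1}du=1.\tag{A.17}$$

By (A.12) and the Paley–Wiener theorem,

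$$\int_0^\infty\phi u^{2\beta+1}du<0\tag{A.18}$$

and

$$\int_0^\infty\phi fu^{2\nu+1}du\ge0\quad\text{for every even Schwartz function }f\ge0\text{ of type }R.\tag{A.19}$$

From (A.17), $|\phi(z)|\le e^{|\operatorname{Im}z|}$. We may therefore assume that $\phi$ converges locally uniformly in $\mathbb C$ to a function $\phi_*$ with the same bound. By Fatou's lemma, $\int_0^\infty|\phi_*|u^{2\beta_*+1}du<\infty$.

We produce functions $f$ for (A.19) with the Hankel transform $\mathcal He(u)=\int_0^\infty e(r)(ru)^{1/2}J_\nu(ru)\,dr$, which is unitary on $L^2(0,\infty)$. Let $L=\mathcal H^{-1}u^2\mathcal H$. Suppose $r^{-\nu-1/2}e(r)$ extends to a smooth even function, possibly complex, supported in $[-s,s]$. Then

$$Le=-e''+(\nu^2-\tfrac14)r^{-2}e,$$

and $|\mathcal He|^2=fu^{2\nu+1}$ for an even Schwartz function $f\ge0$ of type $2s$. These are the usual properties of the radial Fourier transform on $\mathbb R^{d+4}$.

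*Step 2: The negative part of $\phi$.* Fix $v_0>u_{1*}$. We claim that for all large $d$,

$$\phi^-(v)\le Ca^{-2}\int_{\mathbb R}|\phi(u)|\chi(u-v)\,du\qquad\text{for all }v\ge v_0,\tag{A.20}$$

with $C$ independent of $v$.

Choose $u_{1*}/v_0<t_1<t_2<1$ and a nonzero real $\zeta\in C_c^\infty(t_1,t_2)$. The function $y(r)=(\pi vr/2)^{1/2}H_\nu(vr)$ satisfies $-y''+(\nu^2-\frac14)r^{-2}y=v^2y$. On $[t_1a,t_2a]$ the ratio $vr/\nu$ exceeds a fixed number greater than 1. There (A.1) gives $1\le|y|\le C$, and the equation gives $|y''|\le Cv^2$. Taylor's formula on intervals of length $1/v$ then gives $|y'|\le Cv$.

Put $e(r)=\zeta(r/a)y(r)$ and

$$w=(L-v^2)e=-2a^{-1}\zeta'(r/a)y'-a^{-2}\zeta''(r/a)y.$$

Then $\|e\|^2\ge a/C$ and $\|w\|^2\le Cv^2/a$. The number $\langle w,e\rangle$ is real, and integration by parts gives

$$0\le\langle w,e\rangle=a^{-2}\int\zeta'(r/a)^2|y|^2dr\le C/a.$$

Let $U$ have density $|\mathcal He|^2/\|e\|^2$ on $(0,\infty)$. These estimates say that $0\le E(U^2-v^2)\le Ca^{-2}$ and

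$$E\{(U-v)^2\}\le v^{-2}E\{(U^2-v^2)^2\}\le Ca^{-2}.$$

Since $2v(U-v)=(U^2-v^2)-(U-v)^2$, we also have $|E(U-v)|\le Ca^{-2}$.

Let $\psi(u)=\phi(u)\{\chi(u-v)+\chi(u+v)\}$. For large $d$ we have $2t_2a+1\le R$, so (A.19) gives $E\psi(U)\ge0$. As $\psi$ has type 2, its first two derivatives are bounded by $C\int|\psi|$. Taylor's formula therefore yields $\psi(v)\ge-Ca^{-2}\int|\psi|$. Since $\chi(0)+\chi(2v)\ge1$, this proves (A.20).

*Step 3: The limit of $\phi$.* As $v_0>u_{1*}$ was arbitrary, (A.20) shows that $\phi_*\ge0$ on $[u_{1*},\infty)$.

Now fix $v_0\in(u_{1*},u_{2*})$. Multiply (A.20) by $v^{2\beta+1}$ and integrate, using (A.17) and $v^{2\beta+1}\le(1+|u|)^{2\beta+1}(1+|u-v|)^3$. The result is $\int_{v_0}^\infty\phi^-v^{2\beta+1}dv\le Ca^{-2}$. With (A.18), this gives

$$\int_{v_0}^\infty|\phi|u^{2\beta+1}du\le-\int_0^{v_0}\phi u^{2\beta+1}du+Ca^{-2}.\tag{A.21}$$

We can also sum (A.20) over the nodes $u_k$, $k\ge2$. Uniformly in $\beta\in[0,1]$, the nodes are separated and their weights in (A.11), for $\mu=\beta$ and $\tau=1$, are comparable to $u_k^{2\beta+1}$. So the terms with $k\ge2$ contribute at least $-Ca^{-2}$ to the quadrature sum for (A.18). Hence

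$$\phi(u_1)\le Ca^{-2}.\tag{A.22}$$

By (A.17) and (A.21), $\phi_*$ is not identically 0. By (A.21) and Fatou's lemma, $\int_0^\infty\phi_*u^{2\beta_*+1}du\le0$. Formula (A.11) now forces $\phi_*(u_{k*})=0$ for all $k$. For $k\ge2$ these zeros are at least double, because $\phi_*\ge0$ near them.

The quotient $\phi_*/\{(u^2-u_{1*}^2)h_*^2\}$ is therefore even and entire. By the bound on $\phi_*$ and the asymptotic expansion of $J_{\beta_*}$, it grows at most polynomially on the circles $|u|=(u_{k*}+u_{k+1,*})/2$. So it is a polynomial. Its degree must be 0, since $\phi_*u^{2\beta_*+1}$ is integrable and $uJ_{\beta_*}(u/2)^2$ is not. Thus

$$\phi_*(u)=b_*(u^2-u_{1*}^2)\,h_*(u)^2/h_*(u_{1*})^2\qquad\text{with }b_*>0.\tag{A.23}$$

*Step 4: A limiting inequality.* Define the even entire function

$$g(\xi)=h_*\{(u_{1*}^2+\xi^2)^{1/2}\}/h_*(u_{1*}).$$

Call a real function $m\in C_c^\infty(-\infty,\eta-\frac12)$ *admissible* if $\int m=1$ and $\int xm(x)\,dx=0$. Such functions exist, since $m$ may change sign. Write $\hat m(\xi)=\int m(x)e^{-ix\xi}dx$. We claim that

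$$\int_{\mathbb R}\frac{g(\xi)^2|\hat m(\xi)|^2-1}{\xi^2}\,d\xi\ge0\qquad\text{for every admissible }m.\tag{A.24}$$

Let $e_*(x)=\int_x^\infty(t-x)m(t)\,dt$. Then $e_*''=m$, $e_*=0$ on $[\eta-\frac12,\infty)$, and $e_*(x)=-x$ for $x\le-x_0$, for some $x_0>0$. So $\zeta(x)=-e_*(x)/x$ is smooth and equals 1 for $x\le-x_0$.

Let $y$ now be the multiple of $r^{1/2}J_\nu(u_1r)$ with $y'(a)=-1$. Then $y(a)=0$, and Lommel's integral gives $\int_0^ay^2=a/(2u_1^2)$. Put

$$e(r)=\zeta(r-a)y(r),\qquad w=(L-u_1^2)e.$$

For large $d$, the function $e$ is of the kind considered in Step 1, with $s=a+\eta-\frac12=R/2$. Also $\|e\|^2\le Ca$, and $w$ is supported in $[a-x_0,a]$.

Since $(\nu^2-\frac14)(a+x)^{-2}-u_1^2\to0$ locally uniformly in $x$, the differential equation for $y$ gives $y(a+x)\to-x$ locally in $C^2$. Hence $e(a+\cdot)\to e_*$ locally uniformly and $w(a+\cdot)\to-m$ uniformly.

Write $\phi(u)=\phi(u_1)+b(u^2-u_1^2)+(u^2-u_1^2)^2\Psi(u^2)$ with $\Psi$ entire. By (A.19),

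$$0\le\phi(u_1)\|e\|^2+b\langle w,e\rangle+\langle\Psi(L)w,w\rangle.\tag{A.25}$$

The first term is at most $C/a$, by (A.22). In the second, $b\to b_*$ and

$$\langle w,e\rangle\to-\int me_*=-\frac12\iint|x-t|\,m(x)m(t)\,dx\,dt=\frac1{2\pi}\int_{\mathbb R}\frac{|\hat m|^2-1}{\xi^2}\,d\xi.$$

For the third term, $\Psi$ converges locally uniformly to a function $\Psi_*$. The convergence is uniform on $[0,\infty)$, because $|\Psi(u^2)|\le Cu^{-2}$ for large $u$. By (A.23), $\Psi_*(u_{1*}^2+\xi^2)=b_*\{g(\xi)^2-1\}/\xi^2$.

Use the variable $x=r-a$ and extend $L$ by 0 on $L^2(-\infty,-a)$, so that it is self-adjoint on $L^2(\mathbb R)$. Let $L_*=-d^2/dx^2+u_{1*}^2$. Each $p\in C_c^\infty(\mathbb R)$ is eventually in the domain of $L$, and

$$(L-i)^{-1}(L_*-i)p-p=(L-i)^{-1}(L_*-L)p\to0.$$

The functions $(L_*-i)p$ are dense, so $L\to L_*$ in the strong resolvent sense. Bounded continuous functions of $L$ then converge strongly to the same functions of $L_*$ (Reed and Simon 1980, theorem VIII.20). Hence

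$$\langle\Psi(L)w,w\rangle\to\langle\Psi_*(L_*)m,m\rangle=\frac{b_*}{2\pi}\int_{\mathbb R}\frac{(g^2-1)|\hat m|^2}{\xi^2}\,d\xi.$$

Passing to the limit in (A.25) proves (A.24).

*Step 5: The contradiction.* The function $g$ has type $\frac12$, satisfies $g(0)=1$ and is $O(|\xi|^{-5/2})$ on $\mathbb R$. Its zeros $\pm(u_{k*}^2-u_{1*}^2)^{1/2}$, $k\ge2$, are all real.

For admissible $m$, put $\Phi(\xi)=e^{i\eta\xi}g(\xi)\hat m(\xi)$. This entire function is bounded in the upper half-plane, with $\Phi(0)=1$ and $\Phi'(0)=i\eta$. Closing the contour there gives $\int_{\mathbb R}(\Phi-e^{i\eta\xi})\xi^{-2}d\xi=0$. Since $\int_{\mathbb R}(1-\cos\eta\xi)\xi^{-2}d\xi=\pi\eta$, the integral in (A.24) is

$$\int_{\mathbb R}\frac{|\Phi|^2-1}{\xi^2}\,d\xi=\int_{\mathbb R}\left|\frac{\Phi-1}{i\xi}\right|^2d\xi-2\pi\eta.\tag{A.26}$$

The function $(\Phi-1)/(i\xi)$ belongs to the Hardy space $H^2$ of the upper half-plane. For real $p\in C_c^\infty(-\infty,\eta-\frac12)$, the function $m+p''$ is again admissible. Using it in place of $m$ adds to $(\Phi-1)/(i\xi)$ the term

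$$W(\xi)\,e^{i(\eta-1/2)\xi}\hat p(\xi),\qquad W(\xi)=i\xi e^{i\xi/2}g(\xi).\tag{A.27}$$

The function $W$ is bounded and has no zeros in the open upper half-plane, and it is analytic across the real line. Moreover, $|W(it)|$ is of exact order $t^{-\beta_*-3/2}$ as $t\to\infty$. Its canonical factorization thus has no Blaschke, singular or exponential factor, so $W$ is outer. By Beurling's theorem (Garnett 1981, chap. II), $WH^2$ is dense in $H^2$.

If $p$ is allowed to be complex, the functions $e^{i(\eta-1/2)\xi}\hat p(\xi)$ are dense in $H^2$, and hence so are the terms (A.27). We can therefore choose a complex $p$ for which the sum of $(\Phi-1)/(i\xi)$ and (A.27) has squared $L^2$ norm less than $2\pi\eta$. Both $(\Phi-1)/(i\xi)$ and $W$ take conjugate values at $\pm\xi$, so replacing $p$ by its real part does not increase this norm.

For the resulting admissible function, (A.26) is negative. This contradicts (A.24) and proves Theorem 5. ∎
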